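\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Phase Diagrams for Threshold Effects in Parameter Estimation
with Splittable Signal Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav described the threshold effect in estimating the delay and the amplitude
of a narrow rectangular pulse in white Gaussian noise by the phase diagram of a
random energy model. We determine the free energy, at every temperature, for
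every compact family of waveforms of bounded power that satisfies a geometric
splitting condition. The prior is arbitrary and the receiver may be mismatched.
The condition holds, for example, for a fixed number of superimposed pulses of
given shapes with unknown amplitudes, delays, widths, frequencies and phases.
For a splittable orbit of a compact group, as in delay estimation, with a uniform
prior and a matched receiver, the free energy is an average of Merhav's formula
over a distribution of rates that is determined by the autocorrelation. Under a
mild covering condition, this distribution also locates the thresholds of the
maximum likelihood estimator. There may be one, several, or a continuum.
\end{abstract}

\section{Introduction}

A parameter that modulates a waveform non--linearly can be estimated very
accurately in weak noise, but the maximum likelihood (ML) estimator breaks down
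once the noise passes a threshold. Merhav \cite{Merhav11} studied this breakdown
for a rectangular pulse of width proportional to $e^{-RT}$, observed for a long
time $T$. Treating the log--likelihood as a negative energy, he found three
phases in the plane of rate and temperature when the delay is unknown, and five
when the amplitude is unknown too. His derivation uses the fact that well
separated delays see independent noise, so that the system is close to the random
energy model (REM). He left open models with more parameters or several
thresholds, and named superimposed signals and narrow--band ambiguity in
particular.

In such models the energies may be correlated on many scales. Exact free energies
are known for the generalized REM (GREM), whose correlations follow a tree
\cite{Derrida85},\cite{CCP87},\cite{BK04}, for its non--hierarchical version on a
product space \cite{BK06}, and for certain log--correlated fields \cite{AZ14}.
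Hierarchical codes were treated in \cite{Merhav09},\cite{MGS10}, and GREM
behavior of multi--scale Euclidean landscapes was predicted in \cite{FB08}. For
nearly orthogonal finite signal sets, a single all--or--nothing transition of the
posterior was proved in \cite{NZ20}; see \cite{CPSB21} for the ML estimator.

For general signal sets, Liu \cite{Liu26} expressed the free energy with a
prescribed marginal by a rate--distortion integral, up to universal constants.
Zadik \cite{Zadik26} related the expected maximum to the minimum mean square error
(MMSE), and optimal constants for that relation appear in \cite{IMMSE}. Bounds
that differ by a constant factor, however, do not locate a phase boundary.

In this paper we give a condition under which the rate--distortion integral is
asymptotically exact. Roughly speaking, any two signals must split into a shared
part and two private parts, and each signal may have only sub--exponentially many
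possible shared parts. For such {\it splittable} families, Theorem \ref{general}
gives a variational formula for the free energy, for any temperature, prior and
transmitted signal. No tree, product structure or symmetry is assumed.
Proposition \ref{families} verifies the condition for a fixed number of
superimposed pulses of given shapes, for $o(T)$ parameters with a
shift--invariant distance whose balls are convex, and for the delay of a waveform
with a fixed number of carriers and autocorrelation envelopes of sub--exponential
variation.

Theorem \ref{closed} solves the variational problem when the parameter acts
through a compact group, the prior is uniform and the receiver is matched. The
single rate $R$ of \cite{Merhav11} is then replaced by a probability distribution
$\sigma$ of rates, computed from the autocorrelation, and the free energy is the
$\sigma$--average of the three--phase formula. Both diagrams of \cite{Merhav11}
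come from the case where $\sigma$ is a point mass. Under a covering condition,
the normalized correlation between the ML estimate and the true signal tends to
the $\sigma$--probability that the rate is below capacity, provided that the
capacity is not an atom of $\sigma$.

The rate--distortion integral is, up to normalization, that of \cite{Liu26}, and
we claim no novelty for the upper bound on the free energy (Lemma \ref{upper}).
The contribution is the matching lower bound, the condition that yields it, and
the resulting phase diagrams.

Section \ref{bcgd} fixes the model and recalls the tools. Section \ref{phys}
derives the general formula and exhibits splittable families. Section \ref{joint}
treats the joint estimation of an amplitude and a group parameter, and Section
\ref{conc} concludes.

\section{Background}
\label{bcgd}

Let $\calH=L^2[-T/2,T/2]$. We observe $r(t)=s^0(t)+n(t)$, where $n$ is white
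Gaussian noise of spectral density $N_0/2$. We use units in which $N_0=2$, so that
$\ip{n}{x}$ has variance $\|x\|^2$ and the capacity at power $P$ is $C=P/2$. For
general $N_0$, multiply all waveforms by $\sqrt{2/N_0}$ and replace $\beta$ by
$\beta N_0/2$.

The receiver has a compact set $\calS\subset\calH$ of candidate signals, which
need not contain $s^0$, and a prior $\mu$ on $\calS$. All of these may depend on
$T$. Throughout, the energies of $s^0$ and of the candidates are at most
$\calE=O(T)$. With $h(x)=\ip{s^0}{x}-\|x\|^2/2$, the log--likelihood is
$h(x)+\ip{n}{x}$, and the partition function is
\begin{equation}
\zeta(\beta)=\int\mu(\dd x)\,e^{\beta[h(x)+\ip{n}{x}]}.
\end{equation}
The value $\beta=1$ corresponds to the posterior, and $\beta\to\infty$ to ML
estimation. By the Gaussian Poincar\'e inequality \cite{BLM13}, the variance of
$\ln\zeta(\beta)$ is at most $\beta^2\calE=O(T)$. It therefore suffices to find
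its mean up to $o(T)$.

To state the result of \cite{Merhav11}, define, for $0\le R\le\infty$,
\begin{equation}
\label{f}
f(\beta,R)=\beta\int_0^\beta\min\Big\{C,\frac{R}{b^2}\Big\}\dd b=
\begin{cases}\beta^2C & R\ge\beta^2C\\ 2\beta\sqrt{CR}-R & R<\beta^2C\end{cases}
\end{equation}
and
\begin{equation}
\label{psi0}
\psi_0(\beta,R)=\max\{2\beta C-R,\;f(\beta,R)\}.
\end{equation}
The first term in (\ref{psi0}) is the ordered phase, and the two lines of
(\ref{f}) are the paramagnetic and the glassy phase. The first term attains the
maximum exactly when $R\le c_\beta$, where
\begin{equation}
c_\beta=(2\beta-\beta^2)C\quad(\beta\le1),\qquad c_\beta=C\quad(\beta\ge1).
\end{equation}
The three--phase formula of \cite{Merhav11} is $R+\psi_0(\beta,R)$, and the
five--phase formula is $R+\max_\alpha[\psi_0(\alpha\beta,R)-\alpha^2\beta C]$. The
additive $R$ arises because that paper sums over delay cells instead of averaging.

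We next recall some facts from information theory. The Gibbs principle states that
$\ln\int e^F\dd\mu=\max_\nu[\int F\dd\nu-D(\nu\|\mu)]$, where $D$ is the relative
entropy. For a random signal $X$ with law $\nu$ on $\calS$, independent of $n$, put
\[
Y_u=\sqrt u\,X+n,\quad M_u=\bE[X|Y_u],\quad \mmse(u)=\bE\|X-M_u\|^2,\quad
I_\nu(u)=I(X;Y_u).
\]
The function $\mmse$ is non--increasing, and $I_\nu'=\mmse/2$ \cite{GSV05}. The same
holds conditionally on side information that is, jointly with $X$, independent of
$n$. Differentiating $I_\nu(b^2)/b$ gives
\begin{equation}
\label{parts}
\beta\int_0^\beta\mmse(b^2)\dd b-I_\nu(\beta^2)
=\beta\int_0^\beta\frac{I_\nu(b^2)}{b^2}\dd b .
\end{equation}
Our formula involves the Lagrangian form of the rate--distortion function,
\begin{equation}
\label{L}
L_\nu(u)=\inf_W\Big[I(X;W)+\frac u2\bE\|X-W\|^2\Big],\qquad
\Phi_\beta(\nu)=\beta\int_0^\beta\frac{L_\nu(b^2)}{b^2}\dd b,
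\end{equation}
where the infimum is over all test channels from $X$ to $W\in\calH$. By
projection, we may assume $\|W\|^2\le\calE$. The function $L_\nu$ is concave. Since
$I(X;Y_u)\le I(X;W)+I(X;Y_u|W)$ and $I(X;Y_u|W)\le\frac u2\bE\|X-W\|^2$, we have
\begin{equation}
\label{IL}
0\le I_\nu(u)\le L_\nu(u)\le u\calE/2 .
\end{equation}

Let $\pi$ be a measurable map of $\calS$ into a finite subset, with
$\|x-\pi x\|\le\epsilon$. A test channel for either of $X$ and $\pi X$ yields one
for the other, with no larger mutual information and with distortion changed by at
most $4\epsilon\sqrt\calE$. Thus
\begin{equation}
\label{quant}
|\Phi_\beta(\nu)-\Phi_\beta(\pi\nu)|\le2\beta^2\epsilon\sqrt\calE .
\end{equation}

Finally, statements about the ML estimator require some continuity. We call
$\calS$ {\it regular} if, for a constant $A$ and all $0<\epsilon\le1$, it is covered
by $(e/\epsilon)^{AT}$ balls of radius $\epsilon$ centered in $\calS$. This holds,
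for instance, if $\calS$ is the image of a cube of fixed dimension under a H\"older
map with fixed exponent and constant $e^{O(T)}$. For a regular family, Dudley's
entropy bound \cite{BLM13} shows that the likelihood is continuous and that
\begin{equation}
\label{osc}
\bE\sup_{x,x'\in\calS:\,\|x-x'\|\le1}\big|h(x)-h(x')+\ip{n}{x-x'}\big|=O(\sqrt T).
\end{equation}

\section{The Free Energy of a Splittable Family}
\label{phys}

In the GREM, a signal is a sum of orthogonal vectors along a branch of a tree.
Two signals $x$ and $x'$ have a last common partial sum $a$, and
$\|x-x'\|^2=\|x-a\|^2+\|x'-a\|^2$. We keep only an inequality of this form,
together with the fact that $x$ has few partial sums. (A related notion of
asymptotically free vectors is studied in \cite{CH21}.)

\begin{definition}
The family $\calS$ is {\em splittable} if each $x\in\calS$ can be given a
non--empty list $\calA(x)\subset\calH$ of at most $K=e^{o(T)}$ vectors so that
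$d(x'|x)=\min_{a\in\calA(x)}\|x'-a\|^2$ satisfies
\begin{equation}
\label{split}
d(x'|x)+d(x|x')\le\|x-x'\|^2+\eta\qquad\mbox{for all }x,x'\in\calS,
\end{equation}
with $\eta=o(T)$.
\end{definition}

We may project the lists onto the ball of radius $\sqrt\calE$. We may also replace
$\calA(x)$ by $\calA(\pi x)$ for a very fine quantizer $\pi$, which adds at most
$1$ to $\eta$ and makes the lists measurable. In Lemmas \ref{bayes}--\ref{lower},
$\calS$ is splittable, and the terms $o(T)$ depend only on $K$, $\eta$, $\calE$ and
the fixed range of $u$ or $\beta$. In particular, they are uniform in $\nu$.

We begin at the temperature of the true posterior.

\begin{lemma}
\label{bayes}
For every $\nu$ and $u\ge0$,
\[
L_\nu(u)-I_\nu(u)\le\ln K+\sqrt{2u\calE\ln K}+u\eta/2=o(T).
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $a(x')$ be the point of $\calA(x)$ nearest to $x'$. Then
\[
\ip{n}{x'}\le\max_{a\in\calA(x)}\ip{n}{a}+\ip{n}{x'-a(x')},
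\]
and the maximum has mean at most $\sqrt{2\calE\ln K}$. By Jensen's inequality, for
every finite measure $m$ on $\calS$ and $b\ge0$,
\begin{equation}
\label{A}
\bE\ln\int e^{b\ip{n}{x'}}m(\dd x')\le
b\sqrt{2\calE\ln K}+\ln\int e^{b^2d(x'|x)/2}m(\dd x').
\end{equation}
Next, let $Q$ be the law of a uniformly chosen element of $\calA(X')$, where
$X'\sim\nu$, and let $z(x)=\int e^{-u\|x-a\|^2/2}Q(\dd a)$. The test channel
$e^{-u\|x-a\|^2/2}Q(\dd a)/z(x)$ shows that $L_\nu(u)\le-\bE\ln z(X)$. Also,
$\int e^{-ud(x|x')/2}\nu(\dd x')\le Kz(x)$. Hence
\begin{equation}
\label{B}
\int\nu(\dd x)\ln\int e^{-ud(x|x')/2}\nu(\dd x')\le\ln K-L_\nu(u).
\end{equation}
Now write
\[
-I_\nu(u)=\bE\ln\int e^{\sqrt u\ip{n}{x'-X}-u\|x'-X\|^2/2}\nu(\dd x').
\]
The term $\ip{n}{X}$ has mean zero. Apply (\ref{A}) conditionally on $X=x$, bound
$d(x'|x)-\|x-x'\|^2$ by $\eta-d(x|x')$, and use (\ref{B}).
\end{proof}

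If $\delta$ bounds $L_\nu-I_\nu$ on $[0,\beta^2]$, then by (\ref{IL}) the integral of
$[L_\nu(b^2)-I_\nu(b^2)]/b^2$ over $[0,\beta]$ is at most
$\int_0^\infty\min\{\calE/2,\delta/b^2\}\dd b=\sqrt{2\delta\calE}$. So
(\ref{parts}) becomes
\begin{equation}
\label{area}
\beta\int_0^\beta\mmse(b^2)\dd b-I_\nu(\beta^2)=\Phi_\beta(\nu)+o(T).
\end{equation}

The next lemma is the key to the other temperatures. Its proof shows that, for
most $u$, the posterior mean is nearly a function of the true signal alone. It
follows that no other sample from the prior can be appreciably better correlated
with the posterior mean than the true signal is.

\begin{lemma}
\label{rigid}
For every $\nu$ there is a function $\xi\ge0$, with
$\int_0^B\xi(b^2)\dd b=o(T)$ for each fixed $B$, such that the following holds for
$u>0$. If $M$ has the law of $M_u$ and $\hat X$ has law $\nu$, then, whatever their
joint law,
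\begin{equation}
\label{best}
\bE\ip{M}{\hat X}\le\bE\|X\|^2-\mmse(u)+\xi(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar m(x)=\bE[M_u|X=x]$, $V(u)=\bE\|M_u-\bar m(X)\|^2$ and
$\xi=\sqrt{\calE V}$. The map $\bar m$ is the gradient of the convex function
\[
\phi(x)=\frac1u\bE\ln\int e^{u\ip{x}{x'}+\sqrt u\ip{n}{x'}-u\|x'\|^2/2}\nu(\dd x').
\]
Adjoin $X$ to $(M,\hat X)$ so that $(M,X)$ has the law of $(M_u,X)$. Since
$\bE\ip{M-\bar m(X)}{X}=0$,
\[
\bE\ip{M}{\hat X-X}=\bE\ip{\bar m(X)}{\hat X-X}+\bE\ip{M-\bar m(X)}{\hat X}.
\]
The first term is at most $\bE\phi(\hat X)-\bE\phi(X)=0$, and the second is at
most $\xi(u)$. As $\bE\ip{M}{X}=\bE\|X\|^2-\mmse(u)$, this is (\ref{best}).

It remains to bound $V$. By Lemma \ref{bayes}, there is $\delta=o(T)$ with
$L_\nu-I_\nu<\delta$ on $[0,B^2]$. Take an integer $\ell$, and put
$\kappa=B^2/\ell$ and $u_j=j\kappa$. For a given $j$ with $1\le j<\ell$, choose a
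test channel, independent of the noise, such that
\begin{equation}
\label{W}
I(X;W)+u_jv/2\le I_\nu(u_j)+\delta,\qquad v=\bE\|X-W\|^2 .
\end{equation}
Replacing $W$ by $\bE[X|W]$ increases neither term, so we may assume that
$W=\bE[X|W]$. Let $M_u'=\bE[X|Y_u,W]$ and $\mmse_W(u)=\bE\|X-M_u'\|^2$. The function
\[
I(X;W|Y_u)=I(X;W)+I(X;Y_u|W)-I_\nu(u)
\]
is non--negative, is at most $\delta$ at $u_j$, and has derivative
$-(\mmse-\mmse_W)/2$. Therefore
\begin{equation}
\label{W1}
\int_{u_j}^{u_{j+1}}[\mmse(u)-\mmse_W(u)]\dd u\le2\delta .
\end{equation}
By (\ref{IL}) and (\ref{W}),
$I_\nu(u_{j-1})\le I(X;W)+u_{j-1}v/2\le I_\nu(u_j)+\delta-\kappa v/2$, and so
\begin{equation}
\label{W2}
v\le\mmse(u_{j-1})+2\delta/\kappa .
\end{equation}
Given $X$, the vectors $M_u$ and $W$ are independent. Hence
\begin{align*}
V(u)&\le\bE\|M_u-W\|^2\le2\bE\|M_u-M_u'\|^2+2\bE\|M_u'-W\|^2\\
&=4[\mmse(u)-\mmse_W(u)]+2[v-\mmse(u)].
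\end{align*}
With (\ref{W1}) and (\ref{W2}), this gives
\[
\int_{u_j}^{u_{j+1}}V(u)\dd u\le12\delta+2\kappa[\mmse(u_{j-1})-\mmse(u_{j+1})].
\]
Sum over $j$, and use $V\le\calE$ on $[0,\kappa]$. We get
$\int_0^{B^2}V\le12\ell\delta+5\calE B^2/\ell$, which is $o(T)$ if $\ell\to\infty$
slowly enough. Finally, for every $\epsilon>0$, splitting the integral at
$b=\epsilon$ and using the Cauchy--Schwarz inequality gives
\[
\int_0^B\xi(b^2)\dd b\le\epsilon\calE+
\frac{B}{2\epsilon}\Big(\calE\int_0^{B^2}V\Big)^{1/2}=\epsilon\calE+o(T).\qedhere
\]
\end{proof}

Suppose for the moment that $\calS$ is finite, and regard $n$ as a standard
Gaussian vector in its span. Let
\[
F_\nu(\beta)=\sup\big[\beta\bE\ip{n}{\hat X}-I(n;\hat X)\big],
\]
where the supremum is over all joint laws of $n$ and $\hat X\sim\nu$. Apply the
Gibbs principle for each value of $n$, and use
$\bE D(P_{\hat X|n}\|\mu)=I(n;\hat X)+D(\nu\|\mu)$. This yields
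\begin{equation}
\label{gibbs}
\bE\ln\zeta(\beta)=\sup_\nu\Big[F_\nu(\beta)+\beta\int h\,\dd\nu-D(\nu\|\mu)\Big].
\end{equation}
To bound $F_\nu$ from below, we deform pure noise into a channel output and then
sample from the posterior. The deformation is a form of the heat--flow transport
of Kim and Milman \cite{KM12}.

\begin{lemma}
\label{lower}
For finitely supported $\nu$, $F_\nu(\beta)\ge\Phi_\beta(\nu)-o(T)$.
\end{lemma}

\begin{proof}
Let $p_b$ be the density of $bX+n$ and let $m_b(y)=\bE[X|bX+n=y]$. Direct
differentiation gives $\partial_bp_b+\mathrm{div}(p_bm_b)=0$. The field $m_b$ is
smooth and bounded, and it is $b\calE$--Lipschitz, because its Jacobian is $b$
times the posterior covariance. Consequently the solution of
\[
\dd y_b/\dd b=m_b(y_b),\qquad y_0=n,
\]
has density $p_b$ for every $b$. Draw $\hat X$ from the posterior given the output
$y_\beta$. Then $(\hat X,y_\beta)$ has the law of $(X,\beta X+n)$. So
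$I(n;\hat X)\le I_\nu(\beta^2)$ and $\bE\ip{y_\beta}{\hat X}=\beta\bE\|X\|^2$. Since
$m_b(y_b)$ has the law of $M_{b^2}$, Lemma \ref{rigid} gives
\[
\bE\ip{n}{\hat X}=\beta\bE\|X\|^2-\int_0^\beta\bE\ip{m_b(y_b)}{\hat X}\dd b
\ge\int_0^\beta\mmse(b^2)\dd b-o(T).
\]
The claim follows from (\ref{area}).
\end{proof}

\begin{lemma}
\label{upper}
For every finitely supported $\nu$, $F_\nu(\beta)\le\Phi_\beta(\nu)$.
\end{lemma}

\begin{proof}
Fix $b>0$, and let $\phi_w(y)=\ln\sum_xe^{b\ip{y}{x}+w_x}$, with the sum over the
support of $\nu$. The function $\bE\phi_w(n)-\sum_x\nu(x)w_x$ is unchanged when a
constant is added to $w$, and it is at least $\max_xw_x-\sum_x\nu(x)w_x$. It
therefore has a minimizer $w$. At this point the kernel
$P(x|y)=e^{b\ip{y}{x}+w_x-\phi_w(y)}$ averages to $\nu$, and by the Gibbs principle
it attains $F_\nu(b)$.

For any vector $a$, let $P_a$ have density proportional to
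$e^{b\ip{y}{a}-\phi_w(y)-\|y\|^2/2}$. Under the optimal coupling, the law of $n$
given $\hat X=x$ is $P_x$. Since $\phi_w$ is convex, the covariance of each $P_a$ is
at most the identity \cite{BL76}. Taylor's formula for the logarithm of the
normalizing constant then gives $D(P_x\|P_a)\le b^2\|x-a\|^2/2$. For any test
channel from $\hat X$ to $W$,
\[
I(n;\hat X)\le I(\hat X;W)+I(n;\hat X|W)\le I(\hat X;W)+\bE D(P_{\hat X}\|P_W).
\]
Hence the optimal coupling has $I(n;\hat X)\le L_\nu(b^2)$.

The function $F_\nu(b)/b$ is a supremum of affine functions of $1/b$. So it is
locally Lipschitz, and wherever it is differentiable, its derivative is
$I(n;\hat X)/b^2\le L_\nu(b^2)/b^2$. It tends to zero as $b\to0$, because
$0\le F_\nu(b)\le\bE\ln\int e^{b\ip{n}{x}}\dd\nu\le b^2\calE/2$. Integration
completes the proof.
\end{proof}

We arrive at the general formula.

\begin{theorem}
\label{general}
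Let $\calS$ be a compact splittable family, let $\mu$ be any prior on it, and let
$s^0$ be any transmitted signal, all energies being $O(T)$. For each fixed
$\beta>0$,
\begin{equation}
\label{main}
\ln\zeta(\beta)=\sup_\nu\Big[\beta\int_0^\beta\frac{L_\nu(b^2)}{b^2}\dd b
+\beta\int h\,\dd\nu-D(\nu\|\mu)\Big]+o(T)
\end{equation}
in mean and in probability, where $\nu$ ranges over the probability measures on
$\calS$. If $\calS$ is also regular, then, in probability,
\begin{equation}
\label{ground}
\max_{x\in\calS}\Big[\ip{r}{x}-\frac{\|x\|^2}{2}\Big]=
\sup_\nu\Big[\int_0^\infty\frac{L_\nu(b^2)}{b^2}\dd b+\int h\,\dd\nu\Big]+o(T).
\end{equation}
\end{theorem}

\begin{proof}
For finitely supported $\mu$, (\ref{main}) follows from (\ref{gibbs}), Lemmas
\ref{lower} and \ref{upper}, and the variance bound. The error does not depend on
the size of the support. In general, apply this to $\pi\mu$, and let the mesh of
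$\pi$ tend to zero with $T$ fixed. The partition functions converge in $L^1$, and
they and their reciprocals have bounded means, so $\bE\ln\zeta$ converges. The
suprema converge by (\ref{quant}), the uniform continuity of $h$, and the inequality
$D(\pi\nu\|\pi\mu)\le D(\nu\|\mu)$, which is an equality when $\dd\nu/\dd\mu$ is
constant on the cells of $\pi$.

For (\ref{ground}), apply (\ref{main}) to the uniform prior on a $1$--net of at most
$e^{AT}$ points, and divide by $\beta$. By (\ref{osc}), the left side is within
$AT/\beta+O(\sqrt T)$ of the maximum. On the right side, $0\le D\le AT$, and
(\ref{quant}) allows us to pass from the net to $\calS$ at a cost of
$O(\beta\sqrt T)$. A $(1/b)$--net shows that $L_\nu(b^2)\le AT\ln(eb)+1/2$ for
$b\ge1$, so the integral over $b>\beta$ is $O(T\beta^{-1}\ln\beta)$. Let
$T\to\infty$ and then $\beta\to\infty$.
\end{proof}

\subsubsection*{Some Splittable Families}

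Splittability is inherited by subsets. It depends only on the inner products of
the signals, since lists may be projected onto their closed span. It is also
preserved by orthogonal direct sums of a fixed number of families, with product
lists.

\begin{proposition}
\label{families}
A compact family with energies $O(T)$ is splittable in each of the following cases.
\begin{enumerate}
\item[(a)] Its members have the form
\[
\sqrt T\sum_{j=1}^k\frac{\alpha_j}{\sqrt{w_j}}\,
p_j\Big(\frac{t-\tau_j}{w_j}\Big)\cos(\omega_jt+\phi_j),\qquad|\alpha_j|\le\bar\alpha,
\]
and vanish outside the observation interval. Here $k$, $\bar\alpha$ and the real
shapes $p_j\in L^2(\reals)$ are fixed, and the other parameters are unrestricted.
\item[(b)] It is $\{s_\theta\}$, with $\theta$ in a bounded subset of $\reals^N$,
$N=o(T)$, and $\|s_\theta-s_{\theta'}\|^2=\chi(\theta-\theta')$, where $\chi$ is even
and has convex sublevel sets.
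\item[(c)] It is $\{s_\tau:|\tau|\le T/2\}$, with
$\ip{s_\tau}{s_{\tau'}}=PT\rho(\tau-\tau')$ and
$\rho(\tau)=\mathrm{Re}\sum_{j=1}^ke^{i\omega_j\tau}\rho_j(\tau)$. Here $k$ is fixed,
$\rho(0)=1$, and each $\rho_j$ is a continuous positive definite function on $\reals$
with total variation at most $e^{o(T)}$ on $[-T,T]$.
\end{enumerate}
In (b) and (c), $\chi$, $\rho_j$ and $\omega_j$ may otherwise depend on $T$ arbitrarily.
\end{proposition}

\begin{proof}
By a diagonal argument, it suffices to achieve $\ln K=o(T)$ and $\eta=O(\epsilon T)$
for each fixed $\epsilon\in(0,1)$.

(a) We work in complex $L^2(\reals)$. The unitary operators
$U_\gamma p(t)=e^{i(\omega t+\phi)}w^{-1/2}p((t-\tau)/w)$, where
$\gamma=(\tau,w,\omega,\phi\bmod2\pi)$, form a strongly continuous group. We claim
that $\ip{p_i}{U_\gamma p_j}\to0$ as $\gamma$ leaves all compact sets. By density, it
is enough to consider bounded shapes of compact support. The inner product is then
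$O(\min\{w,1/w\}^{1/2})$. For $w$ in a compact range, it vanishes when $|\tau|$ is
large. For $(\tau,w)$ in a compact range, it tends to zero uniformly as
$|\omega|\to\infty$, by the Riemann--Lebesgue lemma. This proves the claim. Hence
there is a compact set $\Gamma$, containing the identity, such that
$|\ip{U_\gamma p_i}{U_{\gamma'}p_j}|\ge\epsilon$ implies $\gamma^{-1}\gamma'\in\Gamma$.

For each signal, fix a representation as $\sqrt T$ times a combination of $2k$ atoms
$U_\gamma p_j$ with bounded coefficients. Given $x$ and $x'$, join two of their $4k$
atoms if the inner product has modulus at least $\epsilon$. Let $a$ and $a'$ be the
parts of $x$ and $x'$ in those connected components that meet both signals. The
vectors $x-a$, $x'-a'$ and $a-a'$ are built from different components, so
\[
\|x-a\|^2+\|x'-a'\|^2\le\|x-x'\|^2+O(\epsilon T).
\]
Each atom of $a'$ lies in $U_\gamma\{U_{\gamma'}p_j:\gamma'\in\Gamma^{4k},\,j\le k\}$
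for some atom $U_\gamma p_i$ of $x$. This is a unitary image of a fixed compact set.
Thus, given $x$, the possible vectors $a'$ have an $\epsilon\sqrt T$--net whose size
is bounded independently of $x$ and $T$. Take this net as $\calA(x)$. Then
$d(x'|x)\le\|x'-a'\|^2+O(\epsilon T)$, and likewise for $d(x|x')$.

(b) Let $B$ be the intersection of $\{\chi\le v\}$ with a centered ball that contains
all parameter differences. It is symmetric and convex. By the usual volume argument
in its linear span, it is covered by $5^N$ translates of $B/2$. Signals whose
parameters lie in one translate have squared distances at most $v$. By Jung's theorem
in Hilbert space, they lie in a ball of squared radius $v/2$. Let $\calA(s_\theta)$
consist of the centers obtained in this way from $\theta+B$, for all multiples $v$ of
$\epsilon T$ up to $4\calE+\epsilon T$. Then $K=O(5^N/\epsilon)$ and
$d(x'|x)\le(\|x-x'\|^2+\epsilon T)/2$.

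(c) By the remark on direct sums, we may take $k=1$. Write
$\rho_1(\tau)=\int e^{i\lambda\tau}S(\dd\lambda)$, and represent $s_\tau$ by
$\sqrt{PT}e^{i(\omega_1+\lambda)\tau}$ in $L^2(S)$, with the real part of the inner
product. Divide $[-T,T]$ into $e^{o(T)}$ intervals, on each of which $\rho_1$ varies
by at most $\epsilon$. Consider one of them, of length $\ell$, and let
$B=\{|\lambda|\le2/(\epsilon\ell)\}$. The mean of $\rho_1$ over the interval has
modulus at most
\[
\int\min\{1,2/(\ell|\lambda|)\}S(\dd\lambda)\le S(B)+\epsilon .
\]
So $\rho\le S(B)+2\epsilon$ on the interval. As $\tau$ runs over it, the functions
$e^{i\omega_1\tau}e^{i\lambda\tau}1_B(\lambda)$ have an $\epsilon$--net of
$O(\epsilon^{-3})$ functions supported on $B$: quantize the phase $\omega_1\tau$ to
within $\epsilon/2$ and, separately, $\tau$ to within $\epsilon^2\ell/4$. Let
$\calA(s_0)$ be $\sqrt{PT}$ times the union of these nets, and obtain the other lists
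by shifting. Then
\[
d(s_\tau|s_0)\le PT[1-S(B)+\epsilon^2]\le\tfrac12\|s_\tau-s_0\|^2+3\epsilon PT.\qedhere
\]
\end{proof}

The pulses in (a) may overlap, coincide or cancel. Since $s^0$ is arbitrary, Theorem
\ref{general} also covers a receiver that assumes the wrong shapes or the wrong number
of pulses.

\section{Joint ML Estimation of an Amplitude and a Group Parameter}
\label{joint}

Let a compact group $G$, which may depend on $T$, act continuously on $\calH$ by
orthogonal maps, and let $\mu$ be its Haar probability measure. A signal $s$ of energy
$PT$ is transmitted. The candidates are $\alpha s_g$, where $s_g=gs$, $g\in\Theta$, and
$\alpha$ lies in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$,
possibly a single point. The prior is uniform in $(\alpha,g)$. We assume the following.
\begin{enumerate}
\item[(i)] The orbit $\{s_g:g\in G\}$ is splittable.
\item[(ii)] The set $\Theta\subset G$ is closed and contains $B^{-1}B$, for some Borel
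set $B$ with $\mu(B)=e^{-o(T)}$.
\item[(iii)] With $\rho(g)=\ip{s}{s_g}/(PT)$, the limit
\begin{equation}
\label{J}
J(c)=\lim_{T\to\infty}J_T(c),\qquad J_T(c)=-\frac1T\ln\int_Ge^{-cT[1-\rho(g)]}\mu(\dd g),
\end{equation}
exists for all $c\ge0$.
\end{enumerate}
In delay estimation, $G$ is the group of cyclic shifts and $\Theta=[-MT,MT]$ with fixed
$M\le1/2$, so (ii) holds. Cyclic and ordinary shifts agree as long as the pulse stays in
the observation interval, which is the assumption of \cite{Merhav11}.

Each $J_T$ is concave and non--decreasing, with $J_T(0)=0$ and
$J_T'(0)=1-\|\int s_g\dd\mu\|^2/(PT)\le1$. So (iii) always holds along a subsequence, and
there is a unique probability measure $\sigma$ on $[0,\infty]$ with
\begin{equation}
\label{sigma}
J(c)=\int\min\{c,R\}\,\sigma(\dd R).
\end{equation}
We call $\sigma$ the {\it rate distribution} of the signal. Our first aim is to prove that
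\begin{equation}
\label{Z}
\frac1T\bE\ln Z(\beta)\to\int\psi_0(\beta,R)\,\sigma(\dd R),\qquad
Z(\beta)=\int_\Theta e^{\beta\ip{r}{s_g}}\mu(\dd g).
\end{equation}
We use the same letter for a measure on $G$ and for its image on the orbit. Passing to the
image can only decrease $D$, which preserves the bounds below.

\paragraph{The rate--distortion function.}
We show that
\begin{equation}
\label{LJ}
TJ_T(uC)\le L_\mu(u)\le TJ_T(uC)+\ln K+u\eta/4 .
\end{equation}
Note that $\int e^{-u\|x-x'\|^2/4}\mu(\dd x')=e^{-TJ_T(uC)}$ for every $x$ in the orbit.
Given a test channel for $X\sim\mu$, let $X'$ be a conditionally independent copy of $X$
given $W$. Then
\[
I(X;W)+\frac u2\bE\|X-W\|^2\ge I(X;X')+\frac u4\bE\|X-X'\|^2\ge TJ_T(uC),
\]
where the last step is the Gibbs principle. Conversely, let $(X,X')$ have density
proportional to $e^{-u\|x-x'\|^2/4}$ with respect to $\mu\times\mu$. This law is symmetric,
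has marginals $\mu$, and gives equality in that last step. Let $W$ be the point of
$\calA(X')$ nearest to $X$. Then $I(X;W)\le I(X;X')+\ln K$, and (\ref{split}) with symmetry
gives $\bE\|X-W\|^2\le(\bE\|X-X'\|^2+\eta)/2$. This proves (\ref{LJ}). By (\ref{f}) and
bounded convergence,
\begin{equation}
\label{Phi}
\Phi_\beta(\mu)/T\to\int f(\beta,R)\,\sigma(\dd R).
\end{equation}
For every law $\nu$ on the orbit, we also have
\begin{equation}
\label{compare}
L_\mu(u)-D(\nu\|\mu)\le L_\nu(u)\le L_\mu(u).
\end{equation}
Indeed, let $X_0\sim\nu$ and $g\sim\mu$ be independent. Then $X=gX_0$ has law $\mu$, and
$I(X;g)=D(\nu\|\mu)$. If $W_0$ is generated from $X_0$, then
$I(X;gW_0)\le I(X;g)+I(X_0;W_0)$, which gives the first inequality. If $W$ is generated from
$X$, then $I(X;W)\ge I(X;W|g)$, and given $g$ the source is an isometric copy of $\nu$. This
gives the second.

\paragraph{The lower bound.}
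For $c\ge0$, the kernel $e^{cT\rho(g^{-1}g')}$ is positive semidefinite and has the constant
function as an eigenfunction. Testing it on the indicator of $B$ gives
\[
\mu(B)^2\int_Ge^{cT\rho}\dd\mu\le\iint_{B\times B}e^{cT\rho(g^{-1}g')}\mu(\dd g)\mu(\dd g')
\le\mu(B)\int_\Theta e^{cT\rho}\dd\mu .
\]
Thus $\mu(\Theta)=e^{-o(T)}$, and the limit (\ref{J}) is unchanged if $G$ is replaced by
$\Theta$.

Let $c>0$ not be an atom of $\sigma$, and let $\nu$ have density proportional to $e^{cT\rho}$
on $\Theta$. Derivatives of concave functions converge where the limit is differentiable, so
\[
\int\rho\,\dd\nu\to1-J'(c)=\sigma([0,c]),\qquad
\frac{D(\nu\|\mu)}{T}\to J(c)-cJ'(c)=\int_{R\le c}R\,\sigma(\dd R).
\]
For $uC\ge c$, (\ref{LJ}) and (\ref{compare}) now give
\[
\liminf_{T\to\infty}\frac{L_\nu(u)}{T}\ge\int_{R>c}\min\{uC,R\}\,\sigma(\dd R).
\]
The same bound follows for $uC<c$, because $L_\nu$ is concave and the right side is linear in
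that range. Inserting $\nu$ in Theorem \ref{general} and using Fatou's lemma, we get
\[
\liminf_{T\to\infty}\frac{\bE\ln Z(\beta)}{T}\ge
\int_{R\le c}(2\beta C-R)\,\sigma(\dd R)+\int_{R>c}f(\beta,R)\,\sigma(\dd R).
\]
The two integrands agree at $R=c_\beta$. Letting $c\to c_\beta$ gives the lower bound in
(\ref{Z}).

\paragraph{The upper bound for $\beta\le1$.}
For upper bounds we may enlarge $\Theta$ to $G$. By invariance, we may then replace $s$ by a
random $X\sim\mu$. Use $\ip{x}{x'}=PT-\|x-x'\|^2/2$, then (\ref{A}), and then (\ref{split}).
This gives
\[
\bE\ln Z(\beta)\le\beta PT+o(T)+\int\mu(\dd x)\ln\int
e^{-(\beta-\beta^2)\|x-x'\|^2/2-\beta^2d(x|x')/2}\mu(\dd x').
\]
With $u=2\beta-\beta^2$ and $\vartheta=\beta^2/u\in(0,1]$, the exponent equals
\[
-(1-\vartheta)\,u\|x-x'\|^2/4-\vartheta\,u\,d(x|x')/2 .
\]
By H\"older's inequality and (\ref{B}), the last term of the bound is at most
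$-(1-\vartheta)TJ_T(uC)-\vartheta[L_\mu(u)-\ln K]$. Since $uC=c_\beta$, (\ref{LJ}) bounds the
upper limit in (\ref{Z}) by $2\beta C-J(c_\beta)$. This equals
$\int\psi_0\,\dd\sigma$, because for $R>c_\beta\ge\beta^2C$ we have
$2\beta C-c_\beta=\beta^2C=f(\beta,R)$.

\paragraph{The upper bound for $\beta\ge1$.}
Here we switch the signal on gradually. With $X\sim\mu$, let
\[
\Psi(b)=\bE\ln\int e^{\beta\ip{bX+n}{x'}}\mu(\dd x'),\qquad0\le b\le1 .
\]
Theorem \ref{general} with $s^0=0$, together with (\ref{compare}), gives
$\Psi(0)\le\Phi_\beta(\mu)+o(T)$. Moreover, $\Psi'(b)=\beta\bE\ip{X}{\hat X}$, where $\hat X$ is
drawn from the corresponding Boltzmann distribution. This sample depends on $X$ only through
$Y_{b^2}$, and it has law $\mu$ by invariance. So Lemma \ref{rigid} applies:
\[
\Psi'(b)=\beta\bE\ip{M_{b^2}}{\hat X}\le\beta[PT-\mmse(b^2)+\xi(b^2)].
\]
By (\ref{area}), Lemma \ref{bayes}, (\ref{LJ}) and (\ref{Phi}),
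\[
\frac1T\int_0^1\mmse(b^2)\dd b\to J(C)+\int f(1,R)\,\sigma(\dd R)
=2\int\min\{C,\sqrt{CR}\}\,\sigma(\dd R).
\]
Therefore
\[
\limsup_{T\to\infty}\frac{\Psi(1)}{T}\le
\int\Big(f(\beta,R)+2\beta\,[C-\sqrt{CR}]_+\Big)\sigma(\dd R).
\]
For $R\le C\le\beta^2C$ the integrand is $2\beta C-R$, and for $R>C$ it is $f(\beta,R)$. This
completes the proof of (\ref{Z}).

It remains to include the amplitude and to let the temperature tend to zero.

\begin{theorem}
\label{closed}
Assume (i)--(iii), and let $\sigma$ be the rate distribution (\ref{sigma}). For every
$\beta>0$, in probability,
\begin{equation}
\label{diagram}
\frac{\ln\zeta(\beta)}{T}\to\max_{\alpha_{\min}\le\alpha\le\alpha_{\max}}
\Big[\int\psi_0(\alpha\beta,R)\,\sigma(\dd R)-\alpha^2\beta C\Big].
\end{equation}
Suppose that the orbit is also regular, and let $(\hat\alpha,\hat g)$ be an ML estimate. Then
$\hat\alpha$ converges in probability to the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to
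\begin{equation}
\label{alpha}
\int\max\{1,\sqrt{R/C}\}\,\sigma(\dd R).
\end{equation}
If, in addition, $C$ is not an atom of $\sigma$, then, in probability,
\begin{equation}
\label{overlap}
\rho(\hat g)\to\sigma([0,C)).
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{Z}) and the variance bound, the convex functions $T^{-1}\ln Z(\cdot)$ converge in
probability at each point, and hence uniformly on compact subsets of $(0,\infty)$. Since
$\zeta(\beta)$ is the average over $\alpha$ of $e^{-\alpha^2\beta CT}Z(\alpha\beta)/\mu(\Theta)$,
Laplace's method gives (\ref{diagram}).

In a regular orbit, all balls of radius $1$ have the same measure, which is at least $e^{-AT}$.
It follows that $J\le A$, and so $\int R\,\dd\sigma\le A$. Let $Z_G$ denote $Z$ for $\Theta=G$.
By (\ref{osc}), in probability,
\[
\frac{\ln Z(\beta)}{\beta}\le\max_{g\in\Theta}\ip{r}{s_g}\le
\frac{\ln Z_G(\beta)+AT}{\beta}+O(\sqrt T).
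\]
Let $T\to\infty$ and then $\beta\to\infty$. By dominated convergence, the maximum divided by $T$
tends to $2\int\max\{C,\sqrt{CR}\}\dd\sigma$. Apply this to the signal $bs$, which has capacity
$b^2C$ and the same $\sigma$. For every $b>0$ we obtain
\[
H_T(b)=\frac{1}{PT}\max_{g\in\Theta}\ip{bs+n}{s_g}\to\int\max\{b,\sqrt{R/C}\}\,\sigma(\dd R).
\]
Since $\alpha>0$, the estimate $\hat g$ maximizes $\ip{r}{s_g}$, and $\hat\alpha$ is the allowed
amplitude nearest to $H_T(1)$. This gives (\ref{alpha}). Finally, $\rho(\hat g)$ is a subgradient
of the convex function $H_T$ at $b=1$. If $C$ is not an atom, the limit function is differentiable
there, with derivative $\sigma([0,C))$. This gives (\ref{overlap}).
\end{proof}

\subsubsection*{Discussion}

According to (\ref{diagram}), the signal behaves as if a fraction $\sigma(\dd R)$ of its energy
drove a separate REM with threshold $C=R$. These systems interact only through the common
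amplitude. Ordered, glassy and paramagnetic fractions can therefore coexist at one temperature.

No other estimator has better thresholds. Let $\Theta=G$, let the true parameter be uniform, and
let the amplitude be known. Any estimator can be run on $Y_u$, $u\ge1$, after scaling and adding
noise. Conjugating it by an independent Haar element gives its output the law $\mu$. Neither step
changes its mean normalized correlation with the true signal. Lemma \ref{rigid}, averaged over
$\sqrt u\in[1,1+\epsilon]$, bounds this correlation by $1-\mmse((1+\epsilon)^2)/(PT)+o(1)$. By Lemma
\ref{bayes}, (\ref{LJ}) and concavity, $\mmse(u)/(PT)\to\sigma((uC,\infty])$ whenever $uC$ is not an
atom. So the limiting mean correlation of any estimator of $g$ is at most $\sigma([0,C])$.

In the examples below we use a simple observation. If $J(c)=\min_{0\le q\le1}[\Lambda(q)+c(1-q)]$,
with $\Lambda$ convex, non--decreasing and $\Lambda(0)=0$, then $\sigma$ is the law of $\Lambda'(q)$
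for uniform $q$. Delay waveforms are specified by their cyclic autocorrelation on $|\tau|\le T/2$.
A waveform is recovered by taking square roots of the Fourier coefficients.

{\it One pulse.} For the rectangular pulse of \cite{Merhav11}, $J(c)=\min\{c,R\}$, so $\sigma$ is a
point mass at $R$. Each delay is within signal distance $1$ of a fraction of order $1/T$ of its cell.
By (\ref{osc}), summing the cell maxima instead of integrating therefore only adds $R$ to the free
energy. Thus (\ref{Z}) and (\ref{diagram}) prove the two phase diagrams of that paper, and
(\ref{alpha}) reduces to its anomalous amplitude $\sqrt{R/C}$ when $R>C$.

{\it Several bands, with ambiguity.} Let $0=R_0<R_1<\dots<R_k$, let the weights $a_j>0$ sum to one,
and let
\[
\rho(\tau)=\sum_{j=1}^ka_j\,[1-|\tau|e^{R_jT}]_+\cos\omega_j\tau,
\]
with arbitrary carriers $\omega_j\in(2\pi/T)\mathbb Z$. Proposition \ref{families}(c) applies. The
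orbit is regular if the carriers are at most $e^{O(T)}$. Put $q_j=a_1+\dots+a_j$. For $j<k$, we have
$\rho\le q_j$ when $|\tau|\ge e^{-R_{j+1}T}$. By the pigeonhole principle, all the cosines exceed
$1-\epsilon$ on a fraction of the interval $|\tau|\le\epsilon e^{-R_jT}$ that is bounded below in terms
of $\epsilon$ and $k$, and there $\rho\ge(1-\epsilon)^2q_j$. Hence
\[
J(c)=\min_{0\le j\le k}[R_j+c(1-q_j)],
\]
and $\Lambda$ is the convex minorant of the points $(q_j,R_j)$. The carriers do not appear: in this
model, their ambiguity creates no transition on the exponential scale. For $k=2$ and $R_1/a_1<R_2$,
there are two thresholds, at $C=R_1/a_1$ and at $C=(R_2-R_1)/a_2$. If $R_1/a_1\ge R_2$, they merge into
one at $C=R_2$.

{\it A continuum of thresholds.} Let $\sigma$ be any law with compact support in $(0,\infty)$, let
$\Lambda'$ be its quantile function, and put $\rho(\tau)=\int_0^1[1-|\tau|e^{T\Lambda(q)}]_+\dd q$. This
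function is non--increasing in $|\tau|$ and has Lipschitz constant $e^{O(T)}$, so the orbit is splittable
and regular. Since $\rho(e^{-T\Lambda(q)})\to q$, its rate distribution is the given $\sigma$. If $\sigma$
has no atoms, the limit in (\ref{overlap}) is continuous in the signal--to--noise ratio, even though the
bandwidth grows exponentially.

{\it Superimposed pulses.} Let $k$ rectangular pulses, of energies $a_jPT$, occupy distinct unknown slots
among $\lfloor e^{RT}\rfloor$, and let $G$ permute the slots. Proposition \ref{families}(a) applies. A
random candidate shares $\ell$ slots with the true signal with probability $e^{-\ell RT+o(T)}$. Its
correlation is then at most the sum of the $\ell$ largest $a_j$, with equality when those pulses are placed
correctly. So $J(c)=\sum_j\min\{ca_j,R\}$, and $\sigma$ assigns mass $a_j$ to $R/a_j$. Each pulse thus has
its own threshold, and confusing one pulse with another produces no further phase.

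{\it The need for a hypothesis.} The condition $N=o(T)$ in Proposition \ref{families}(b) cannot be relaxed
to $N=\lfloor\epsilon T\rfloor$, for any $\epsilon>0$. Let $\calS$ be the sphere of energy $PT$ in an
$N$--dimensional subspace, with the uniform prior, and let $s^0=0$. Then
\[
\beta^{-1}\bE\ln\zeta(\beta)+PT/2\le\bE\max_{x\in\calS}\ip{n}{x}\le T\sqrt{\epsilon P}.
\]
Here $\Lambda(q)=-\frac\epsilon2\ln(1-q^2)$, and the first inequality of (\ref{LJ}) does not use
splittability. As $\beta\to\infty$, formula (\ref{main}) would therefore bound the left side, divided by
$T$, from below by
\[
2\sqrt C\int_0^1\sqrt{\frac{\epsilon q}{1-q^2}}\,\dd q\ge
\sqrt{2\epsilon P}\int_0^1\frac{q\,\dd q}{\sqrt{1-q^2}}=\sqrt{2\epsilon P}.
\]
So (\ref{main}) fails for this family at large $\beta$.

\section{Summary and Conclusion}
\label{conc}

For splittable signal families, the free energy of the estimation problem is given exactly, on the
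exponential scale, by a rate--distortion formula. For a splittable group orbit with a uniform prior and a
matched receiver, it reduces to an average of the REM phase diagram over the rate distribution. For regular
orbits, the same distribution determines the thresholds of the ML estimator and the limit of its amplitude
estimate.

Without symmetry, the answer remains a variational formula. We have not evaluated it in closed form for
overlapping pulses with separate unknown amplitudes. We have also not determined the limiting ML correlation
when the capacity is an atom of $\sigma$, which requires an analysis finer than the exponential scale.

\end{document}
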